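\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\zi}{{Z^i}}

\title{Stability of Multi-Task Kernel Regression\\ by a Translation Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Audiffren and Kadri that regularized
regression with a bounded operator-valued kernel and a convex Lipschitz loss is
uniformly stable with constant $C^2\kappa^2/(2m\lambda)$. The hypotheses and the
constant are unchanged, and the output space may be infinite-dimensional. On the
line through the two solutions, we translate one regularized risk by the distance
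to be proved. The difference of the two risks then becomes monotone, which gives
the bound. The proof compares four points and needs no strong convexity lemma, no
derivative and no limit. An example shows that the constant is attained.
\end{abstract}

\section{Introduction}

A learning algorithm generalizes well if no single training example has much
influence on its output. Bousquet and Elisseeff~\cite{BE} quantified this through
\textit{uniform stability}, and established that property for regularization in a
scalar-valued reproducing kernel Hilbert space (RKHS). Multi-task learning and
functional regression call for outputs in a Hilbert space, and hence for
operator-valued kernels~\cite{MP}. Audiffren and Kadri~\cite[Theorem~1]{AK} carried
the stability theorem over to this setting.\footnote{All references to~\cite{AK}
are to the arXiv version of June 2013.} They bound only the operator norm of the
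kernel, where the least squares analysis of Caponnetto and De Vito~\cite{CDV}
requires a finite trace. Their theorem has since been applied to functional
responses~\cite{Kadri16}, robust losses~\cite{Laforgue} and conformal
prediction~\cite{RCL}.

The proofs we know of this theorem and of its scalar versions are of three kinds.
Those of~\cite{BE,AK} move the two solutions towards each other by a fraction $t$
of their distance, and let $t$ tend to $0$. The shortest ones, in the line
of~\cite{SSSS,SSBD}, first show that a strongly convex function grows quadratically
away from its minimizer, and then apply this lemma to the regularized risks. The
third kind uses first-order optimality conditions and strong monotonicity of the
gradient~\cite{CMS}. Each extracts infinitesimal information from minimality and
turns it into an inequality for the squared distance between the solutions.

In this paper we show that neither of these two steps is needed. We rely on the
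fact that adding a nondecreasing function to a function of one real variable cannot
move a unique minimizer to the right. This is the simplest case of the monotone
comparison principle of Topkis~\cite{Topkis}. Combining it with a shift of variable
to bound the sensitivity of a minimizer is a known device in inventory
theory~\cite{Zipkin}. We have not found it used for the stability of regularized
learning. Our contributions are as follows: \textbf{1)} we prove the theorem
of~\cite{AK} from the definitions by one translation, \textbf{2)} we check that the
same proof covers the algorithms considered in~\cite{AK}, including the square
loss, \textbf{3)} we record the exact stability constant under each of the usual
ways of changing one example.

Section~\ref{secHyp} fixes the notations and hypotheses. Section~\ref{secStab}
contains the theorem and its proof, and Section~\ref{secAlgo} the applications.
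Section~\ref{secDisc} compares the proof with earlier ones and treats sharpness.
We conclude in Section~\ref{secConc}.

\section{Notations, Background and Assumptions}\label{secHyp}

We keep the notations of~\cite{AK}. Inputs lie in a set $\x$, outputs lie in a real
Hilbert space $\y$ of any dimension, and $L(\y)$ is the space of bounded operators
on $\y$.

\begin{definition}
A Hilbert space $\h\subset\y^\x$ is an RKHS with kernel $K:\x\times\x\to L(\y)$ if,
for all $x\in\x$, $y\in\y$ and $f\in\h$,
$$K(\cdot,x)y\in\h\qquad\text{and}\qquad
\langle f(x),y\rangle_\y=\langle f,K(\cdot,x)y\rangle_\h .$$
\end{definition}

Fix such a space, a loss $c:\y\times\h\times\x\to\R^+$ and $\lambda>0$. Let
$Z=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a training set, and let $\zi$ be $Z$ without
its $i$-th example. Put
$$R_{emp}(f,Z)=\frac1m\sum_{k=1}^m c(y_k,f,x_k),\qquad
R_{emp}(f,\zi)=\frac1m\sum_{k\ne i}c(y_k,f,x_k),$$
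and, for $S\in\{Z,\zi\}$,
$$R_{reg}(f,S)=R_{emp}(f,S)+\lambda\|f\|_\h^2 .$$

\begin{remark}
The examples of $\zi$ keep the weight $1/m$. This is the convention
of~\cite[Eq.~(20)]{BE}, and it is the one used in the proof of~\cite{AK} (see also
\cite[Section~3.2]{RCL}). With the weight $1/(m-1)$ the constant of
Theorem~\ref{thmStable} would be false. In Section~\ref{secDisc} we show that it
must then be doubled, and that our proof gives the doubled constant.
\end{remark}

The three hypotheses of the theorem are those of~\cite{AK}.

\begin{hypothesis}\label{hypK}
There is $\kappa>0$ with $\|K(x,x)\|_{op}\le\kappa^2$ for every $x\in\x$.
\end{hypothesis}

\begin{hypothesis}\label{hypMin}
Each risk $R_{reg}(\cdot,S)$ has a unique minimizer $f_S$ in $\h$.
\end{hypothesis}

\begin{hypothesis}\label{hypC}
The loss is convex in $f$, and there is $C>0$ with
$|c(y,f,x)-c(y,g,x)|\le C\|f(x)-g(x)\|_\y$ for all $x,y,f,g$.
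\end{hypothesis}

As in the earlier proofs, the kernel enters only through the following standard
estimate.

\begin{lemma}\label{lemLip}
Under Hypotheses~\ref{hypK} and~\ref{hypC}, each map $f\mapsto c(y,f,x)$ is
$C\kappa$-Lipschitz on $\h$.
\end{lemma}
\bpf
For a unit vector $u\in\y$ we have
$\|K(\cdot,x)u\|_\h^2=\langle K(x,x)u,u\rangle_\y\le\kappa^2$, so
$\langle f(x),u\rangle_\y=\langle f,K(\cdot,x)u\rangle_\h\le\kappa\|f\|_\h$. Hence
$\|f(x)\|_\y\le\kappa\|f\|_\h$. Apply this to $f-g$ in Hypothesis~\ref{hypC}.
\epf

\begin{definition}
The algorithm $Z\mapsto f_Z$ is uniformly $\beta$-stable at sample size $m$ if, for
every $Z$ of size $m$, every $i$ and every $(x,y)$,
$$|c(y,f_Z,x)-c(y,f_\zi,x)|\le\beta .$$
\end{definition}

\section{Stability of Multi-Task Kernel Regression}\label{secStab}

\begin{theorem}[Audiffren and Kadri]\label{thmStable}
Under Hypotheses~\ref{hypK}, \ref{hypMin} and~\ref{hypC}, the algorithm
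$Z\mapsto f_Z$ is uniformly $\beta$-stable at every sample size $m\ge1$, with
$$\beta=\frac{C^2\kappa^2}{2m\lambda}.$$
\end{theorem}
\bpf
Let $r=C\kappa/(2m\lambda)$. By Lemma~\ref{lemLip} it suffices to show that
$\|f_Z-f_\zi\|_\h\le r$. Suppose not. Then $f_Z=f_\zi+(s+1)v$ with $\|v\|_\h=r$ and
$s>0$. Put $g_t=f_\zi+tv$ and
$$\Delta(t)=R_{reg}(g_{t+1},Z)-R_{reg}(g_t,\zi),\qquad 0\le t\le s .$$
The first risk is minimal only at $t=s$, and the second is minimal at $t=0$. Hence
$\Delta(s)<\Delta(0)$.

On the other hand, $\|g_{t+1}\|_\h^2-\|g_t\|_\h^2=2r^2t+\text{const}$, so up to an
additive constant $\Delta(t)$ equals
$$\Big[R_{emp}(g_{t+1},\zi)-R_{emp}(g_t,\zi)\Big]
+\Big[\tfrac1m\,c(y_i,g_{t+1},x_i)+2\lambda r^2t\Big].$$
The first bracket is nondecreasing in $t$, being the increment of a convex
function.\footnote{Only its values at $0$ and $s$ matter. For
$\varphi(t)=R_{emp}(g_t,\zi)$, convexity gives
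$(s+1)\varphi(1)\le s\varphi(0)+\varphi(s+1)$ and
$(s+1)\varphi(s)\le\varphi(0)+s\varphi(s+1)$. Adding them yields
$\varphi(1)-\varphi(0)\le\varphi(s+1)-\varphi(s)$.}
So is the second, because by Lemma~\ref{lemLip} its first term is Lipschitz in $t$
with constant $C\kappa r/m=2\lambda r^2$. Hence $\Delta(s)\ge\Delta(0)$, a
contradiction.
\epf

The generalization bound of~\cite{AK} is obtained there by inserting this $\beta$
in the following result, which is Theorem~12 of~\cite{BE}. We quote it for the
applications only. All functions of the data are assumed to be measurable.

\begin{theorem}[Bousquet and Elisseeff]\label{thmGen}
Let $Z$ consist of $m$ independent copies of $(X,Y)$. Suppose that $Z\mapsto f_Z$
is symmetric in the examples and uniformly $\beta$-stable at sample size $m$, and
that $0\le c(y,f_Z,x)\le M$ for all $Z$ and $(x,y)$. Then, for $0<\delta<1$, with
probability at least $1-\delta$,
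$$\E\big[c(Y,f_Z,X)\mid Z\big]\le R_{emp}(f_Z,Z)+2\beta
+(4m\beta+M)\sqrt{\frac{\ln(1/\delta)}{2m}},$$
where $(X,Y)$ is independent of $Z$.
\end{theorem}

\section{Stable Multi-Task Kernel Regression Algorithms}\label{secAlgo}

We now compute $\beta$ and $M$ for the three algorithms treated in~\cite{AK}. We
assume Hypotheses~\ref{hypK} and~\ref{hypMin}, together with the following one.

\begin{hypothesis}\label{hypY}
All training and test outputs satisfy $\|y\|_\y\le C_y$.
\end{hypothesis}

Suppose that $c(y,0,x)\le B$ for all examples. As in~\cite{BE,AK}, comparison with
$f=0$ gives $\lambda\|f_S\|_\h^2\le R_{reg}(0,S)\le B$ for $S\in\{Z,\zi\}$. Every
$f$ on the segment $[f_\zi,f_Z]$ therefore satisfies
\begin{equation}\label{eqBall}
\|f(x)\|_\y\le\kappa\sqrt{B/\lambda}\qquad\text{for all }x\in\x .
\end{equation}
The proof of Theorem~\ref{thmStable} never leaves this segment, so the Lipschitz
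condition is needed only for functions satisfying~\eqref{eqBall}. The three losses
below are convex in $f$.

\medskip\noindent
\textbf{Functional response ridge regression.} Here
$c(y,f,x)=\|y-f(x)\|_\y^2$ and $B=C_y^2$. By~\eqref{eqBall}, residuals have norm at
most $D=C_y(1+\kappa/\sqrt\lambda)$. The squared norm is $2D$-Lipschitz on the ball
of radius $D$, so
$$\beta=\frac{2D^2\kappa^2}{m\lambda},\qquad M=D^2 .$$

\noindent
\textbf{Vector-valued support vector regression.} For
$c(y,f,x)=\max(\|y-f(x)\|_\y-\epsilon,0)$ with $\epsilon\ge0$, we have $C=1$ and
$B=C_y$, so
$$\beta=\frac{\kappa^2}{2m\lambda},\qquad M=C_y+\kappa\sqrt{C_y/\lambda}.$$
Hypothesis~\ref{hypY} is used here only for $M$.

\medskip\noindent
\textbf{Multi-task logistic regression.} For
$c(y,f,x)=\ln(1+e^{-\langle y,f(x)\rangle_\y})$, we have $C=C_y$ and $B=\ln2$,
so\footnote{In~\cite{AK} the values $C=1$ and $M=\ln2$ are used. The first requires
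$\|y\|_\y\le1$. As for the second, the loss exceeds $\ln2$ whenever
$\langle y,f(x)\rangle_\y<0$.}
$$\beta=\frac{C_y^2\kappa^2}{2m\lambda},\qquad
M=\ln2+C_y\kappa\sqrt{(\ln2)/\lambda}.$$

\section{Discussion and Examples}\label{secDisc}

We first set out what the proof shares with earlier ones and what it removes. Write
$d=\|f_Z-f_\zi\|_\h$, and let $r$ and $\beta$ be as in Section~\ref{secStab}.

\medskip\noindent
\textbf{Exchange of solutions.} The argument of~\cite{BE,AK} is the closest to
ours. It tests each solution against the point at a fraction $t$ of the way to the
other, and combines the resulting inequalities with an identity between four
squared norms. This gives $2\lambda t(1-t)d^2\le tC\kappa d/m$, after which one
divides by $td$ and lets $t\to0$. Our test points $g_1$ and $g_s$ belong to this
family, with $t=1-r/d$, and the convexity inequality we use is theirs. What we add
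is the choice of these points, as one translation of length $r$. The penalty then
contributes a linear function whose slope offsets the removed example exactly, so
there is no quadratic inequality to derive and no limit to take.

\medskip\noindent
\textbf{Strong convexity.} This route rests on the growth inequality
\begin{equation}\label{eqGrowth}
F(f)-F(f^*)\ge\lambda\|f-f^*\|_\h^2 ,
\end{equation}
valid when $F-\lambda\|\cdot\|_\h^2$ is convex and $f^*$ minimizes $F$. To
prove~\eqref{eqGrowth} one expands the squared norm of a convex combination,
applies convexity and minimality, divides by the weight and passes to the limit
(see \cite[Lemma~13.5]{SSBD} or \cite[Lemma~E.1]{ShenYu}). To reach $\beta$ one then
applies~\eqref{eqGrowth} to both risks, adds, uses the Lipschitz bound and cancels
a factor $d$ (see \cite[Appendix~A.2]{Oberman} for a recent argument of this form).
This second stage is very short if~\eqref{eqGrowth} is taken for granted. Our proof
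replaces both stages.

It does not contain~\eqref{eqGrowth} in disguise. Indeed, take $\h=\R$ and minimize
both risks over the lattice $r\mathbb Z$ only, still assuming unique minimizers.
Our proof applies unchanged, since $g_0,g_1,g_s,g_{s+1}$ are lattice points.
But~\eqref{eqGrowth} fails on this lattice: $F(f)=\lambda f^2-\lambda rf/2$ is
minimal at $0$, and $F(r)-F(0)=\lambda r^2/2$.

\medskip\noindent
\textbf{First-order conditions.} For differentiable losses one can set both
gradients to zero and invoke strong monotonicity, as in~\cite{CMS}.
Hypothesis~\ref{hypC} also allows nonsmooth losses, such as that of support vector
regression. For these, that route needs subgradients or one-sided derivatives.

\medskip
We turn to the other ways of changing one example. The proof of
Theorem~\ref{thmStable} did not use convexity of the removed term, a feature it
shares with perturbation bounds based on growth conditions
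\cite[Section~4.4]{BS}. It therefore covers these variants too.

\begin{proposition}\label{propVar}
Assume Hypotheses~\ref{hypK}, \ref{hypMin} and~\ref{hypC}. Let $G$ be either
(a) the average loss over the $m-1\ge1$ examples of $\zi$, or (b) the average loss
over $Z$ with $(x_i,y_i)$ replaced by some $(x',y')$. If $h$ minimizes
$G+\lambda\|\cdot\|_\h^2$, then $|c(y,f_Z,x)-c(y,h,x)|\le2\beta$ for all $(x,y)$.
\end{proposition}
\bpf
We have $R_{emp}(\cdot,Z)=G+\frac1m\ell$, where $\ell=c(y_i,\cdot,x_i)-G$ in
case~(a) and $\ell=c(y_i,\cdot,x_i)-c(y',\cdot,x')$ in case~(b). In both cases $G$
is convex and $\ell$ is $2C\kappa$-Lipschitz. Repeat the proof of
Theorem~\ref{thmStable} with $h$, $G$, $\ell$ and $2r$ in place of $f_\zi$,
$R_{emp}(\cdot,\zi)$, $c(y_i,\cdot,x_i)$ and $r$.
\epf

\begin{example}
The constants are attained. Let $K(x,x')=\kappa^2I$, which is not Hilbert--Schmidt
when $\dim\y=\infty$. Then $\h$ consists of the constant functions $f\equiv z$,
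with $\|f\|_\h=\|z\|_\y/\kappa$. Let $c(y,f,x)=C\|y-f(x)\|_\y$, fix a unit vector
$e\in\y$, and put $a=C\kappa^2/(2\lambda)$.

Suppose that the only outputs are $ae$ and $-ae$, with total weights $p$ and $q$,
where $p+q\le1$. The regularized risk is at least
$$Ca(p+q)-C(p-q)\langle z,e\rangle_\y+\lambda\|z\|_\y^2/\kappa^2 ,$$
with equality on the segment $[-ae,ae]$. The unique minimizer of this lower bound
is $z=(p-q)ae$. It lies on the segment, so it is also the unique minimizer of the
risk.

Now take $y_i=-ae$ and $y_k=ae$ for $k\ne i$. Then $f_Z\equiv(1-\frac2m)ae$ and
$f_\zi\equiv(1-\frac1m)ae$. In Proposition~\ref{propVar}, with $y'=ae$ in case~(b),
we get $h\equiv ae$. Since $Ca/m=\beta$, the losses of $f_Z$, $f_\zi$ and $h$ at
the output $ae$ are $2\beta$, $\beta$ and $0$. Equality thus holds in
Theorem~\ref{thmStable} and in both cases of Proposition~\ref{propVar}.
\end{example}

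\section{Conclusion}\label{secConc}

The stability theorem of Audiffren and Kadri follows from one observation: after a
translation of length $C\kappa/(2m\lambda)$, the difference between the full and
the leave-one-out regularized risks is nondecreasing in the direction of the
translation. This gives the best possible constant, for nonsmooth losses and
outputs of any dimension, from the values of the risks at four points.

\end{document}
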